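# The Memory of the Constrained Bernstein Algorithm Has a Computable Rational Growth Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein branch-and-bound methods solve polynomial optimization problems by maintaining a list of boxes that may contain a minimizer. For the Parallel Constrained Bernstein Algorithm (PCBA) of Kousik, Zhang, Zhao, and Vasudevan, this list is known to stay bounded under nondegeneracy assumptions. This paper determines how it grows without them. For every feasible inequality-constrained problem with algebraic coefficients, the list after $n$ iterations has length $2^{\theta n+o(n)}$, where $\theta$ is rational and computable. The list is bounded exactly when $\theta=0$, so bounded memory is decidable. The same method shows that the number of boxes needed to certify $\epsilon$-optimality has a computable rational exponent, and that it is decidable whether repeated bisection ever certifies nonnegativity of a given polynomial. The proof uses Ridout's theorem on binary approximation of algebraic numbers, and the result for one family of bivariate problems is equivalent to that theorem. Both hypotheses are needed. With a transcendental coefficient the exponent need not exist, and with PCBA's rule for equality constraints bounded memory is undecidable.

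## I. Introduction

To find the global minimum of a polynomial, one can bisect its domain repeatedly, bound the cost and constraints on each piece, and discard the pieces that cannot contain a solution. Kousik et al. [1] run this procedure on a GPU to plan robot trajectories in real time. Their algorithm, PCBA, processes all surviving boxes at once, so its memory usage is proportional to the length of its list.

The analysis in [1] gives sufficient conditions for that length to stay bounded. We ask the converse question: *given an arbitrary problem, can one tell whether the list stays bounded, and if it does not, how fast it grows?*

The difficulty is that the answer does not depend only on the shape of the problem near its minimizers. It also depends on where they lie relative to the bisection grid. Consider minimizing

$$p_\alpha(x,y)=(x-\alpha)^2(1-x)^4+y^4 \tag{1}$$

over the unit square. For $\alpha=1/2$ the list is bounded. For $\alpha=1/3$ it grows like $2^{n/2}$. For $\alpha=\sum_{k\ge1}2^{-3^k}$ it passes between these two sizes infinitely often (§V-A). We show that oscillation of the exponent is impossible for algebraic data, and we compute the exponent. The rest of this section reviews earlier work and lists our contributions.

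### A. Related Work

*1) Bernstein Algorithms:* PCBA builds on the Bernstein algorithm [2] and its constrained version [3]. Its list is bounded for unconstrained problems with finitely many minimizers, all interior and with positive definite Hessian [1, Theorem 16]. We discuss the constrained counterpart [1, Theorem 18] in §V-B.

*2) The Cluster Problem:* The accumulation of boxes near a minimizer was studied by Du and Kearfott [4], Neumaier [5], and Wechsung et al. [6], and for constrained problems by Kannan and Barton [7]. These works estimate the number of boxes from the convergence order of the bounds and from growth conditions at the minimizers. For black-box Lipschitz optimization, Bachoc et al. [8] give upper and lower bounds that nearly match on each instance. In their model the bounding error depends only on the size of a cell, so the position of the grid does not affect the rate.

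*3) Counting Boxes:* Burr et al. [9] bound the size of subdivision trees from above by integrals. For a monotone function on dyadic cubes, Kesseböhmer and Niemann [10] identify the upper growth exponent of adaptive subdivision with the critical value of a partition function. In that generality the upper and lower exponents can differ. Rationality of the exponents of *volumes* of semialgebraic sets is known from Comte, Lion, and Rolin [11], and Lemma 4 below is an elementary, effective form of this fact. Our new step is the passage from volumes to the number of grid cubes.

*4) Certificates of Nonnegativity:* Subdivision certifies every strictly positive polynomial [12], [13]. It can fail for nonnegative polynomials with zeros, as Sloth [14] shows in the simplicial basis. Zeros at non-dyadic points are a familiar obstruction for midpoint subdivision (see, e.g., [15, §5]). We know of no earlier procedure that decides termination in several variables.

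### B. Contributions and Paper Organization

First, we count the dyadic cubes that survive any monotone semialgebraic test (§III). Second, we deduce that the memory of PCBA and the work needed to certify $\epsilon$-optimality have computable rational exponents, and that bounded memory and the existence of a bisection certificate are decidable (§IV). These results need no constraint qualification or growth condition, and the set of minimizers may be infinite. Third, we show that the number theory cannot be avoided and that the two hypotheses cannot be dropped (§V).

Notation and tools are in §II, and §VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

This section describes the problem, the list kept by PCBA, and the results we use from real algebraic geometry and number theory.

### A. Notation

Let $\mathbf u=[0,1]^l$. A *cube* is a closed axis-parallel cube $Q\subset\mathbf u$ of width $|Q|>0$. The $2^{nl}$ dyadic cubes of width $h=2^{-n}$ form the set $\mathcal D_n$. A *dyadic rational* is an element of $\mathbb Z[1/2]$. We write $\#A$ for cardinality and $\|a\|$ for the distance from $a$ to $\mathbb Z$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Constants may depend on the problem.

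### B. Polynomial Optimization Problems

We consider the polynomial optimization problem (POP)

$$p^*=\min_{x\in\mathbf u}\ p(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{P}$$

Equality constraints are treated in §V-C.

**Assumption 1.** Unless stated otherwise, all coefficients are real algebraic numbers. PCBA runs in exact arithmetic, with its optimality stopping test and its caps on iterations and memory removed.

### C. Bernstein Form

Fix a multi-degree for each polynomial $f$. Let $\underline f(Q)$ and $\overline f(Q)$ be the least and greatest tensor-product Bernstein coefficients of $f$ on a box $Q$. We use three standard properties [2], [16].

- **(B1)** $\underline f(Q)\le f(x)\le\overline f(Q)$ for all $x\in Q$.
- **(B2)** If $Q'\subset Q$, then $\underline f(Q)\le\underline f(Q')$ and $\overline f(Q')\le\overline f(Q)$.
- **(B3)** Both bounds are semialgebraic in the corners of $Q$, and their difference tends to zero uniformly with the diameter of $Q$.

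### D. The List

A box is *feasible* if $\overline g_i(Q)\le0$ for all $i$, and *infeasible* if $\underline g_i(Q)>0$ for some $i$. One iteration of PCBA bisects all listed boxes in the directions $1,\dots,l$ in turn. After each bisection, the *solution estimate* is the least $\overline p(Q)$ over feasible listed boxes, or $+\infty$ if there are none. A box is then eliminated if it is infeasible, or if it is *suboptimal*, meaning that $\underline p(Q)$ exceeds the estimate [1, §III]. Let $\mathcal L_n$ be the list after iteration $n\ge1$.

**Lemma 2.** *Let $U_n=\min\{\overline p(Q):Q\in\mathcal D_n\text{ feasible}\}$. Then*

$$\mathcal L_n=\{Q\in\mathcal D_n:\ Q\text{ is not infeasible and }\underline p(Q)\le U_n\}.$$

*Proof.* Define the analogous minimum and set for the full grid after each single bisection. By (B2), the minima do not increase, and the parent of a box in one set belongs to the previous set. By induction, PCBA therefore generates every box of the current set. This includes a box attaining the current minimum, if that is finite. So the estimate equals the minimum, and elimination leaves exactly the current set. ∎

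During iteration $n+1$ the list has at most $2^l\,\#\mathcal L_n$ items, so it suffices to study $\#\mathcal L_n$.

### E. Semialgebraic Sets

Throughout, *semialgebraic* means defined with real algebraic coefficients. We use the following facts [17], [18].

- Quantifier elimination is effective.
- A semialgebraic family of nonempty sets has a semialgebraic choice function.
- In a semialgebraic family of subsets of $\mathbb R$, the number of components is bounded. In a semialgebraic family of univariate functions, the number of intervals of monotonicity is bounded.
- A semialgebraic function of $t>0$ has a convergent Puiseux expansion at $0$. Its limit, if finite, is algebraic.

Thus a semialgebraic function $F(t)\ge0$ either vanishes near $0$ or satisfies $F(t)\sim ct^r$ with $c>0$ and $r\in\mathbb Q$. Its *order* is $\infty$ or $r$, respectively.

**Lemma 3.** *Let $F(s,t)\ge0$ be semialgebraic. The order of $F(s,\cdot)$ takes finitely many values. These values, and semialgebraic descriptions of the sets of $s$ on which they are taken, are computable.*

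**Lemma 4.** *Let $(A_s)$ be a semialgebraic family of subsets of $[0,1]^k$. One can compute a semialgebraic function $V(s)\in[0,1]$ such that, for each $\gamma\in(0,1)$, there is a constant $C_\gamma$ with*

$$V(s)\le\operatorname{vol}A_s\le C_\gamma V(s)^{1-\gamma}\quad\text{for all }s. \tag{2}$$

Both lemmas are proved in the Appendix. We call $V$ a *proxy* for the volume. By (2), a semialgebraic family $(A_t)_{t>0}$ either has volume zero for small $t$ or has volume $t^{r+o(1)}$ with $r$ rational. We call $\infty$ or $r$ its *volume order*. The conclusions of Lemma 3 then hold for volume orders too.

### F. Binary Approximation

**Theorem 5** (Ridout [19], case of denominators $2^n$). *Let $\alpha$ be a real algebraic number that is not a dyadic rational. For every $\eta>0$ there is $c>0$ such that $\|2^n\alpha\|\ge c\,2^{-\eta n}$ for all $n\ge0$.*

For rational $\alpha$ this is immediate.

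## III. Counting Dyadic Cubes

This section counts the dyadic members of a family of cubes. We first measure the family with its cubes in arbitrary position, then find the places where the grid changes the count.

### A. Heavy Values

A family $\mathcal C$ of cubes is *semialgebraic* if its set of pairs (corner, width) is. It is *upward closed* if every cube containing a member is a member. Let $T_t(\mathcal C)$ be the union of the members of width $t$, and let $\nu(\mathcal C)$ be the volume order of these unions. A nonempty $T_t(\mathcal C)$ has volume at least $t^l$. Hence either $\nu(\mathcal C)\in[0,l]$, or $\nu(\mathcal C)=\infty$ and $\mathcal C$ has no small members. We write $\mathcal C|R$ for the members contained in a cube $R$.

Comparing volumes gives

$$\#(\mathcal C\cap\mathcal D_n)\le h^{-l}\operatorname{vol}T_h(\mathcal C). \tag{3}$$

This bound can have the wrong exponent. For example, if all members have a point of the hyperplane $x_1=1/2$ in their interior, the left side vanishes for $n\ge1$. The next definition detects such concentration.

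**Definition 6.** Let $\nu(\mathcal C)<\infty$. A number $\alpha\in[0,1]$ is *heavy* in direction $i$ if $T_t(\mathcal C)\cap\{|x_i-\alpha|\le\sqrt t\}$ has volume order $\nu(\mathcal C)$. A family of cubes contained in a dyadic cube $R$ is *clean in $R$* if, for each $i$, no dyadic rational interior to the $i$th edge of $R$ is heavy in direction $i$. Families with $\nu=\infty$ are also called clean.

**Lemma 7.** *A semialgebraic family has finitely many heavy values, and they are computable algebraic numbers.*

*Proof.* Let $r=\nu(\mathcal C)$, and let $\varphi_t(\alpha)$ be the volume of the set in Definition 6. By Fubini's theorem,

$$\int_0^1t^{-r-1/4}\varphi_t(\alpha)\,d\alpha\le2t^{-r+1/4}\operatorname{vol}T_t(\mathcal C)\to0 .$$

The integrand tends to infinity at each heavy value, so the heavy values form a null set by Fatou's lemma. By Lemmas 3 and 4, this set is semialgebraic and computable. A null semialgebraic subset of $\mathbb R$ consists of finitely many algebraic numbers. ∎

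In particular, cleanness is decidable.

### B. From Arbitrary Cubes to Dyadic Cubes

**Theorem 8** (Transfer). *Let $\mathcal C$ be a semialgebraic family of cubes contained in a dyadic cube $R$. Suppose that $\mathcal C$ is clean in $R$ and $r=\nu(\mathcal C)<\infty$. Fix $\eta\in(0,1)$, and put $h=2^{-n}$ and $\tau=h^{1+\eta}$. For every large $n$ there is $t\in[\tau,2\tau]$ such that at least $h^{-l}\tau^{r+\eta}$ cubes of $\mathcal D_n$ inside $R$ contain a member of $\mathcal C$ of width $t$.*

The proof is in the Appendix. Cubes of width $t\ll h$ are rarely cut by the grid, unless they concentrate near a coordinate hyperplane. If that hyperplane moves quickly with $t$, we choose $t$ so that it misses the grid. Otherwise it stays close to an algebraic position, which Theorem 5 keeps away from the grid.

### C. Computing the Exponent

**Algorithm 1** (Exponent). The input is an upward closed semialgebraic family $\mathcal S$.

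1. Start with the partition $\mathcal P=\{\mathbf u\}$.
2. While $\mathcal S|R$ is not clean in $R$ for some $R\in\mathcal P$, replace $R$ by its $2^l$ dyadic children.
3. Return $\theta=l-\min_{R\in\mathcal P}\nu(\mathcal S|R)$.

**Theorem 9** (Counting). *Algorithm 1 terminates, and $\theta\in\{-\infty\}\cup(\mathbb Q\cap[0,l])$. Put $N(n)=\#(\mathcal S\cap\mathcal D_n)$.*

- *(a) If $\theta=-\infty$, then $N(n)=0$ for large $n$.*
- *(b) If $\theta=0$, then $N(n)$ is bounded, and positive for large $n$.*
- *(c) If $\theta>0$, then $N(n)=2^{\theta n+o(n)}$.*

*Proof.* Write $r(R)=\nu(\mathcal S|R)$. The sets $T_t(\mathcal S|R)$ depend semialgebraically on $(R,t)$. By Lemmas 3 and 4, $r(R)$ takes finitely many values as $R$ ranges over all cubes.

*Step 1 (Termination).* Suppose the loop runs forever. König's lemma gives nested cubes $R_k\in\mathcal D_k$ with $\mathcal S|R_k$ not clean in $R_k$ for every $k$. The numbers $r(R_k)$ are finite and nondecreasing, hence constant from some index $k_0$ on. For $k\ge k_0$, each heavy value of $\mathcal S|R_k$ is then heavy for $\mathcal S|R_{k_0}$.

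By Lemma 7, only finitely many dyadic rationals occur in this way. For large $k$ they are all multiples of $2^{-k}$, so none is interior to an edge of $R_k$. This is a contradiction.

*Step 2 (The exponent).* For large $n$ we have $N(n)=\sum_{R\in\mathcal P}N_R(n)$, where $N_R$ counts the cubes inside $R$. If $r(R)=\infty$, then $N_R(n)=0$ for large $n$. If $r=r(R)<\infty$, then Theorem 8, upward closure, and (3) give

$$h^{-l+(1+\eta)(r+\eta)}\le N_R(n)\le h^{-l+r+o(1)}$$

for each $\eta\in(0,1)$ and all large $n$. So $N_R(n)$ is eventually positive and equals $2^{(l-r)n+o(n)}$.

*Step 3 (Boundedness).* Suppose $r(R)=l$. Let $\lambda_i(t)$ be the greatest length of a component of the projection of $T_t(\mathcal S|R)$ to the $i$th axis. Every nonempty slice of $T_t(\mathcal S|R)$ perpendicular to this axis contains an $(l-1)$-dimensional cube of width $t$. Therefore

$$\lambda_i(t)\,t^{l-1}\le\operatorname{vol}T_t(\mathcal S|R)=t^{l+o(1)}.$$

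The function $\lambda_i$ is semialgebraic, and its order is at least $1$, so $\lambda_i(t)=O(t)$. The projection has boundedly many components, so for $t=h$ it contains $O(1)$ grid intervals. This holds for every $i$, and hence $N_R(n)=O(1)$. ∎

## IV. Complexity Analysis

We now apply §III to memory usage, total work, and nonnegativity certificates. Theorems 11 and 12 are proved in the Appendix.

### A. Memory Usage

**Theorem 10.** *For every feasible problem (P), one can compute a rational number $\theta\ge0$ such that*

$$\#\mathcal L_n=2^{\theta n+o(n)}.$$

*The list is bounded if and only if $\theta=0$.*

*Proof.* The estimate $U_n$ depends on the grid, so we first replace it by

$$\tilde U(t)=\inf\{\overline p(Q):Q\text{ is a feasible cube of width }t\}.$$

By (B2), $\tilde U$ is nondecreasing. Every cube of width $2h$ contains a member of $\mathcal D_n$, so

$$\tilde U(h)\le U_n\le\tilde U(2h). \tag{4}$$

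Let $\mathcal S$ consist of the cubes $Q$ that are not infeasible and satisfy $\underline p(Q)\le\tilde U(|Q|)$. This family is semialgebraic by (B3). It is upward closed by (B2) and the monotonicity of $\tilde U$.

By Lemma 2 and (4), $\mathcal S\cap\mathcal D_n\subset\mathcal L_n$, and the parent in $\mathcal D_{n-1}$ of each cube of $\mathcal L_n$ lies in $\mathcal S$. Hence

$$N(n)\le\#\mathcal L_n\le2^lN(n-1).$$

Since $U_n\ge p^*$, a cube containing a minimizer is never eliminated. This excludes case (a) of Theorem 9, and cases (b) and (c) give the result. ∎

If (P) is infeasible, the list is eventually empty, by (B1), (B3), and compactness. Bounded memory is therefore decidable for all problems (P). Theorem 10 also gives a gap: a list that is not bounded grows exponentially in $n$.

**Theorem 11.** *The exponents $\theta$ of feasible $l$-dimensional problems with nonconstant cost are exactly the rational numbers in $[0,l-1]$.*

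### B. Total Work

The cluster problem is usually stated in terms of an optimality tolerance $\epsilon$, with $p^*$ assumed known [6], [7]. A cube must then be split if it belongs to

$$\mathcal S^\epsilon=\{Q:\ Q\text{ is not infeasible and }\underline p(Q)<p^*-\epsilon\}.$$

Let $W(\epsilon)=1+\sum_{n\ge0}\#(\mathcal S^\epsilon\cap\mathcal D_n)$. Up to a constant factor, this is the size of the tree that certifies $\epsilon$-optimality, in any order of search.

**Theorem 12.** *For every feasible problem (P), one can compute a rational number $\kappa\ge0$ such that $W(\epsilon)=\epsilon^{-\kappa+o(1)}$ as $\epsilon\to0$.*

This gives upper and lower bounds with the same exponent on every instance, including degenerate ones.

### C. Certificates of Nonnegativity

**Corollary 13.** *Given a polynomial $f$, it is decidable whether finitely many midpoint bisections can divide $\mathbf u$ into boxes on which all Bernstein coefficients of $f$ are nonnegative.*

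*Proof.* Any such division is refined by $\mathcal D_n$ for large $n$. By (B2), one exists exactly when the upward closed family $\{Q:\underline f(Q)<0\}$ falls under case (a) of Theorem 9. ∎

**Remark 14.** Theorems 10 and 12 and Corollary 13 use only (B1)–(B3). They hold for any bounding scheme with these properties, such as the natural interval extension.

## V. Examples and Limits

This section shows that the arithmetic in §III is necessary, examines a regular constrained problem, and treats equality constraints. Theorems 15 and 16 are proved in the Appendix.

### A. Dependence on Binary Digits

*1) Setup:* We minimize the polynomial $p_\alpha$ of (1) over $[0,1]^2$, without constraints. Here $\alpha\in(0,1)$ may be any real number.

*2) Results:* The list length can be found up to constant factors.

**Theorem 15.** *For this problem, $\#\mathcal L_n\asymp1+2^{n/2}\|2^n\alpha\|^{1/4}$.*

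If $\alpha$ is a dyadic rational, the list is bounded. Otherwise $\|2^n\alpha\|\ge1/4$ infinitely often, since any smaller value doubles at the next step. The upper limit of $n^{-1}\log_2\#\mathcal L_n$ is then $1/2$, and the limit exists exactly when $\|2^n\alpha\|=2^{-o(n)}$.

Thus the existence of the exponent for all $p_\alpha$ with $\alpha$ algebraic is *equivalent* to Theorem 5. For $\alpha=\sum_{k\ge1}2^{-3^k}$ and $n=3^k$, we have $\|2^n\alpha\|\le2^{1-2n}$ and hence $\#\mathcal L_n=O(1)$. So Theorem 10 fails for general real coefficients.

### B. A Regular Constrained Problem

*1) Setup:* We minimize $y$ over $[0,1]^2$ subject to $(x-\frac12)^2+\frac12-y\le0$. The unique minimizer is interior to the square. It satisfies linear independence of active gradients, strict complementarity, and second-order sufficiency.

*2) Results:* Feasible cubes lie in $\{y\ge\frac12\}$, so $U_n\ge\frac12+h$. Every cube containing a point of the parabola with $|x-\frac12|\le\sqrt h$ therefore survives. Hence $\#\mathcal L_n\ge2^{n/2}$ for $n\ge2$.

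This is clustering of the kind studied in [5], [7]. It shows that the hypothesis of a nonempty critical cone in [1, Theorem 18] does not suffice for bounded memory. The argument given there uses linear growth of the cost away from each minimizer.

### C. Equality Constraints

*1) Setup:* For a constraint $e(x)=0$ and a tolerance $\epsilon_{\rm eq}>0$, PCBA adds two rules [1, Definition 9]. A box is infeasible if $0\notin[\underline e(Q),\overline e(Q)]$. A feasible box must also satisfy

$$-\epsilon_{\rm eq}\le\underline e(Q)\le0\le\overline e(Q)\le\epsilon_{\rm eq}.$$

*2) Results:* Feasibility is no longer inherited by subboxes, and Theorem 10 does not extend.

**Theorem 16.** *Fix a rational $\epsilon_{\rm eq}>0$. No algorithm decides, given a feasible POP with rational coefficients and both equality and inequality constraints, whether the list of PCBA stays bounded.*

If each equality is instead replaced by the two inequalities $\pm e-\epsilon_{\rm eq}\le0$, Theorem 10 applies to the resulting problem.

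## VI. Conclusion

On inequality-constrained problems with algebraic coefficients, the list of PCBA is either bounded or grows exponentially with a rational exponent. The case and the exponent can be computed from the input. The results are asymptotic and concern exact arithmetic with cyclic midpoint bisection. Algorithm 1 uses repeated quantifier elimination, and we make no claim that it is efficient. Although $\theta$ is computable, our proof gives no effective bound on the $o(n)$ term, because Ridout's theorem is ineffective. The complexity of computing $\theta$ and the case of adaptive branching rules remain open.

## Appendix: Proofs

### A. Lemma 3 (Orders in Families)

Describe the graph of $F$ by a quantifier-free formula in polynomials $P_j(s,t,y)$ of degree at most $D$. Fix $s$. The graph of $F(s,\cdot)$ has empty interior in the plane, so each of its points is a zero of some $P_j(s,\cdot,\cdot)$ that is not identically zero. One such polynomial vanishes at $(t,F(s,t))$ for arbitrarily small $t$.

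If $F(s,t)\sim ct^r$, two monomials $t^ay^b$ of this polynomial must have the same weight $a+rb$. So $r$ is a ratio of integers of absolute value at most $D$. For each candidate $r$, the statement that $t^{-r}F(s,t)$ has a finite positive limit is first-order in $s$. So is the statement that $F(s,\cdot)$ vanishes near $0$. Quantifier elimination completes the proof. ∎

### B. Lemma 4 (Volume Proxy)

We use induction on $k$. For $k=0$, let $V$ be the indicator of $A_s\ne\emptyset$. For $k\ge1$, let $V'(s,c)$ be a proxy for the slice of $A_s$ at $x_1=c$, and put

$$V(s)=\sup\{\lambda(b-a):\ \lambda\in[0,1],\ 0\le a\le b\le1,\ V'(s,\cdot)\ge\lambda\text{ on }(a,b)\}.$$

This function is semialgebraic and computable, and $V(s)\le\int_0^1V'(s,c)\,dc\le\operatorname{vol}A_s$.

The set $\{c:V'(s,c)\ge\lambda\}$ has at most $K$ components, with $K$ independent of $s$ and $\lambda$. Each has length at most $V(s)/\lambda$. Hence

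$$\int_0^1V'(s,c)\,dc\le\int_0^1\min\Big\{1,\frac{KV(s)}\lambda\Big\}\,d\lambda\le\frac{(KV(s))^{1-\gamma}}{\gamma}.$$

The induction hypothesis and Jensen's inequality give

$$\operatorname{vol}A_s\le C\Big(\int_0^1V'(s,c)\,dc\Big)^{1-\gamma}\le C'V(s)^{(1-\gamma)^2}.$$

Since $\gamma$ is arbitrary, (2) follows. ∎

### C. Theorem 8 (Transfer)

Call $I\subset\{1,\dots,l\}$ *admissible* if there are semialgebraic functions $c_i(t)\in[0,1]$, for $i\in I$, such that

$$A_t=\{x\in T_t(\mathcal C):|x_i-c_i(t)|\le t\text{ for all }i\in I\}$$

has volume order $r$. The empty set is admissible. Fix a maximal admissible $I$, together with its functions $c_i$. Step 1 uses maximality, Steps 2–4 keep most of $A_t$ away from the grid, and Step 5 counts cubes.

*Step 1 (No further concentration).* We claim there is $\sigma>0$ such that, for all $j\notin I$ and all small $t$,

$$\sup_{c\in[0,1]}\operatorname{vol}\big(A_t\cap\{|x_j-c|\le t\}\big)\le t^{r+\sigma}. \tag{5}$$

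Let $V(t,c)$ be a proxy for this volume. Choose a semialgebraic $c_j(t)$ with $V(t,c_j(t))\ge\frac12\sup_cV(t,c)$. The order of $V(t,c_j(t))$ is at least $r$. It is not equal to $r$, because $I\cup\{j\}$ is not admissible. Now (5) follows from (2) with $\gamma$ small.

*Step 2 (Directions outside $I$).* Let $t\in[\tau,2\tau]$, with $n$ so large that $t\le h/4$. Put

$$G=\{c\in[0,1]:\operatorname{dist}(c,h\mathbb Z)\le t\}.$$

We show that, for $j\notin I$ and uniformly in $t$,

$$\operatorname{vol}\{x\in A_t:x_j\in G\}=o(\operatorname{vol}A_t). \tag{6}$$

Let $f_t(c)$ be a proxy for the slice of $A_t$ at $x_j=c$. Up to finitely many points, $[0,1]$ splits into at most $K$ intervals on which $f_t$ is monotone, with $K$ independent of $t$.

Let $J$ be one on which $f_t$ is nondecreasing; the other case is symmetric. Each component of $G\cap J$ has length at most $2t$. Each one except the last is followed in $J$ by a gap of length $h-2t\ge h/2$, on which $f_t$ is at least as large. The integral over the last component is bounded by (5). Summing over $J$ gives

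$$\int_Gf_t\le\frac{4t}h\operatorname{vol}A_t+Kt^{r+\sigma}.$$

Since $t/h\le2h^\eta\le2t^{\eta/2}$, the right side is at most $t^{r+\sigma'}$ for a fixed $\sigma'>0$ and all large $n$. By (2) and Jensen's inequality, the left side of (6) is at most $C_\gamma t^{(r+\sigma')(1-\gamma)}$. Choosing $\gamma$ so that this exponent exceeds $r$ proves (6).

*Step 3 (Moving directions in $I$).* For $i\in I$, let $\alpha_i=\lim_{t\to0}c_i(t)$, and let $\rho_i>0$ be the order of $|c_i(t)-\alpha_i|$. Call $i$ *moving* if $\rho_i<1$.

For such $i$, differentiating the Puiseux series shows that $c_i$ is monotone on $[\tau,2\tau]$, with $|c_i'|\asymp\tau^{\rho_i-1}$. The image of this interval has length $\Lambda\asymp\tau^{\rho_i}$. The part of the image within distance $4\tau$ of $h\mathbb Z$ has length at most $8\tau(\Lambda/h+2)$. The proportion of $t\in[\tau,2\tau]$ mapped into that part is therefore

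$$O\big(\tau/h+\tau^{1-\rho_i}\big)=o(1).$$

For large $n$, we can thus fix one $t\in[\tau,2\tau]$ with $\operatorname{dist}(c_i(t),h\mathbb Z)>4\tau\ge2t$ for all moving $i$. Then $x_i\notin G$ for every $x\in A_t$ and every moving $i$.

*Step 4 (The other directions in $I$).* If $\rho_i\ge1$, then $|x_i-\alpha_i|\le Ct$ on $A_t$. So $\alpha_i$ is heavy in direction $i$ and lies in the $i$th edge of $R$. It is algebraic, because $c_i$ is semialgebraic.

If $\alpha_i$ is not a dyadic rational, Theorem 5 gives

$$\operatorname{dist}(\alpha_i,h\mathbb Z)\ge c\,h^{1+\eta/2}>(C+1)t$$

for large $n$. Again $x_i\notin G$ for every $x\in A_t$. If $\alpha_i$ is a dyadic rational, then cleanness forces it to be an endpoint of the $i$th edge of $R$.

*Step 5 (Counting).* Take $n$ so large that $h\le|R|$. Let $A_t'$ consist of the points of $A_t$ with $x_j\notin G$ for all $j\notin I$. By (6), $\operatorname{vol}A'_t\ge\frac12\operatorname{vol}A_t\ge\tau^{r+\eta}$ for large $n$.

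Each $x\in A_t'$ lies in a member $Q$ of $\mathcal C$ of width $t$. In each direction $i$, one of two cases holds:

- $x_i\notin G$;
- the $i$th edge of $Q$ lies inside that of $R$, within distance $(C+1)t<h$ of one of its endpoints.

In both cases the $i$th edge of $Q$ lies in a single grid interval. So $Q$ is contained in a cube of $\mathcal D_n$ inside $R$. The cubes obtained in this way cover $A_t'$, and hence number at least $h^{-l}\tau^{r+\eta}$. ∎

### D. Theorem 11 (Range of Exponents)

*Step 1 (Upper bound).* Let $f\ne0$ be a real polynomial of degree at most $d$. We claim that $0\in[\underline f(Q),\overline f(Q)]$ for at most $Ch^{1-l}$ cubes of $\mathcal D_n$, where $C$ depends only on $d$ and $l$. As in [9, §3], we control Taylor coefficients by distances to complex roots.

Put $\lambda=1/(2lh)$. Let $\phi$ range over $f$ and its nonzero partial derivatives of all orders. Let $E\subset\mathbf u$ be the set where $\phi=0$ or $|\partial_i\phi|>\lambda|\phi|$ for some $\phi$ and $i$. On almost every line in direction $i$, the restriction of $\phi$ is a nonzero polynomial. There the last inequality forces $x_i$ to be within $d/\lambda$ of one of its at most $d$ complex roots. So $\operatorname{vol}E\le Ch$.

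Suppose $Q\in\mathcal D_n$ contains a point $x\notin E$. Then $f(x)\ne0$ and $|\partial^\beta f(x)|\le\lambda^{|\beta|}|f(x)|$ for all multi-indices $\beta$. The Bernstein coefficients of $y\mapsto(y-x)^\beta$ on $Q$ have absolute value at most $h^{|\beta|}$. By Taylor's formula, every coefficient of $f$ on $Q$ differs from $f(x)$ by at most

$$(\exp(l\lambda h)-1)|f(x)|<|f(x)|.$$

All the cubes being counted therefore lie in $E$, which proves the claim.

A feasible cube of $\mathcal L_n$ satisfies $\underline p(Q)\le U_n\le\overline p(Q)$. Any other cube of $\mathcal L_n$ satisfies $\underline g_i(Q)\le0<\overline g_i(Q)$ for some $i$. Applying the claim to $p-U_n$ and to the nonzero $g_i$ gives $\theta\le l-1$.

*Step 2 (Attainment).* For integers $1\le a\le b$, take $p=x_1^a+x_2^b+\dots+x_l^b$ without constraints. The bounds $\underline p$ and $\overline p$ are the values at the bottom and top corners of a box. So $U_n\asymp h^a$, and Lemma 2 gives $\#\mathcal L_n\asymp h^{-(l-1)(1-a/b)}$. This yields every rational in $[0,l-1)$. The cost $p=x_1$ yields $l-1$. ∎

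### E. Theorem 12 (Total Work)

*Step 1 (Depth).* For fixed $\epsilon$, the widths of the members of $\mathcal S^\epsilon$ are bounded away from zero. Otherwise, by (B1) and (B3), these cubes would accumulate at a feasible point of cost at most $p^*-\epsilon$. The infimum of the widths, taken to be $1$ for an empty family, is semialgebraic in $\epsilon$. So it is at least $\epsilon^a$ for some $a>0$ and all small $\epsilon$.

*Step 2 (Local exponents).* For a cube $R$, put

$$M(R,\epsilon)=1+\sup_t\,t^{-l}\operatorname{vol}T_t(\mathcal S^\epsilon|R).$$

Define $M_{i,\alpha}(R,\epsilon)$ in the same way, after intersecting with $\{|x_i-\alpha|\le\sqrt t\}$. Replacing the volume in $M$ by a proxy gives a semialgebraic function $\tilde M$. By (2) and Step 1,

$$\tilde M\le M\le C_\gamma\epsilon^{-al\gamma}\tilde M\quad\text{for every }\gamma\in(0,1).$$

By Lemma 3, $M(R,\epsilon)=\epsilon^{-\kappa(R)+o(1)}$, where $\kappa(R)\ge0$ is rational, computable, and takes finitely many values. The same reasoning applies to $M_{i,\alpha}$.

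When $\kappa(R)>0$, call $\alpha\in[0,1]$ *dominant* for $R$ in direction $i$ if $M_{i,\alpha}$ also has exponent $\kappa(R)$. The dominant values form a computable semialgebraic set.

*Step 3 (Finitely many dominant values).* Write $\mu=\kappa(R)>0$. Widths $t\ge\epsilon^{\mu/(2l)}$ contribute at most $\epsilon^{-\mu/2}$ to the supremum. Round each smaller $t$ up to a power of two $s\le2t$. For small $\epsilon$, upward closure gives $T_t(\mathcal S^\epsilon|R)\subset T_s(\mathcal S^\epsilon|R)$. Hence

$$M_{i,\alpha}\le1+\epsilon^{-\mu/2}+2^l\sum_ss^{-l}\operatorname{vol}\big(T_s(\mathcal S^\epsilon|R)\cap\{|x_i-\alpha|\le\sqrt s\}\big),$$

where $s$ runs over the $O(\log(1/\epsilon))$ powers of two in $[\epsilon^a,2\epsilon^{\mu/(2l)}]$.

The integral of the right side over $\alpha\in[0,1]$ is at most $\epsilon^{-\mu+\mu/(4l)+o(1)}$. Multiply by $\epsilon^{\mu-\mu/(8l)}$ and apply Fatou's lemma as in Lemma 7. The dominant values form a null set, so they are finitely many algebraic numbers.

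*Step 4 (Partition and upper bound).* Starting from $\mathbf u$, split any cube $R$ that has $\kappa(R)>0$ and a dominant dyadic rational interior to the corresponding edge. This process terminates as in Step 1 of Theorem 9. Along an infinite chain, $\kappa(R)$ would be eventually constant, after which all dominant values would lie in one finite set.

Let $\kappa$ be the largest $\kappa(R)$ in the final partition. At each level, at most $M(R,\epsilon)$ dyadic members of $\mathcal S^\epsilon$ lie in $R$. There are $O(\log(1/\epsilon))$ levels, and only finitely many dyadic cubes lie in no $R$. So $W(\epsilon)\le\epsilon^{-\kappa+o(1)}$. This settles the case $\kappa=0$.

*Step 5 (Lower bound).* Let $\kappa>0$, and let $R$ attain it in the final partition. Choose a semialgebraic width $t(\epsilon)$ that attains at least half of the supremum in $\tilde M(R,\epsilon)$. Then

$$\epsilon^a\le t(\epsilon)\le\epsilon^{\kappa/l+o(1)},$$

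so $t(\epsilon)\sim c\,\epsilon^\rho$ with $\rho>0$. Near $0$, this function has an increasing semialgebraic inverse $\epsilon(t)$.

Let $\mathcal C$ consist of the small cubes $Q\subset R$ with $Q\in\mathcal S^{\epsilon(|Q|)}$. By the choice of $t(\epsilon)$, we have $r:=\nu(\mathcal C)=l-\kappa/\rho$. Evaluating the supremum in $M_{i,\alpha}$ at $t(\epsilon)$ shows that each heavy value of $\mathcal C$ is dominant for $R$. So $\mathcal C$ is clean in $R$.

Apply Theorem 8 with $\tau_n=2^{-n(1+\eta)}$. For $t\in[\tau_n,2\tau_n]$, the family $\mathcal S^{\epsilon(t)}$ is contained in the upward closed family $\mathcal S^{\epsilon(\tau_n)}$. Hence, for large $n$,

$$W(\epsilon(\tau_n))\ge\tau_n^{-l/(1+\eta)+r+\eta}.$$

The function $W$ is nonincreasing, and $\epsilon(\tau_{n+1})\asymp\epsilon(\tau_n)\asymp\tau_n^{1/\rho}$. Therefore

$$\liminf_{\epsilon\to0}\frac{\log W(\epsilon)}{\log(1/\epsilon)}\ge\rho\Big(\frac l{1+\eta}-r-\eta\Big).$$

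As $\eta\to0$, the right side tends to $\kappa$. ∎

### F. Theorem 15 (Dependence on Binary Digits)

Let $f(x)=(x-\alpha)^2(1-x)^4$, and let $n$ be large. On a square $Q=J\times[y_0,y_0+h]$ of $\mathcal D_n$,

$$\underline p_\alpha(Q)=\underline f(J)+y_0^4,\qquad\overline p_\alpha(Q)=\overline f(J)+(y_0+h)^4.$$

For $J=[a,b]$, the product rule for Bernstein coefficients shows that each coefficient of $f$ is a convex combination of the numbers

$$(a-\alpha)^{2-j}(b-\alpha)^j(1-a)^{4-k}(1-b)^k,\qquad0\le j\le2,\quad0\le k\le4. \tag{7}$$

We always have $\overline f(J)\ge0$, and (7) gives $\overline f([1-h,1])\le h^4$. So $h^4\le U_n\le2h^4$.

Suppose $\alpha$ is not interior to $J$. By (7), $\underline f(J)\ge\operatorname{dist}(\alpha,J)^2\operatorname{dist}(1,J)^4$. A surviving square therefore has $y_0=O(h)$, and $J$ is within $O(h)$ of $\alpha$ or of $1$. There are $O(1)$ such squares, and the one containing $(1,0)$ survives.

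Now suppose $\alpha$ is interior to $J$. Its distance to the nearer endpoint is $\sigma h$, where $\sigma=\|2^n\alpha\|$. By (7), $\underline f(J)\ge-\sigma h^2$.

For the reverse bound, write $0=f(\alpha)$ as the average of the seven coefficients, weighted by the Bernstein basis functions at $\alpha$. The coefficient at the nearer endpoint is the value of $f$ there, so it is at least $c\,\sigma^2h^2$. Its weight is $(1-\sigma)^6\ge2^{-6}$. The other weights sum to at most $6\sigma$, so some coefficient is at most $-c\,\sigma h^2/384$.

Thus $-\underline f(J)\asymp\sigma h^2$. The survivors in this column are those with $y_0^4\le U_n-\underline f(J)$. Their number is of order $1+h^{-1/2}\sigma^{1/4}$. ∎

### G. Theorem 16 (Equality Constraints)

It is undecidable whether a polynomial $P\in\mathbb Z[x_1,\dots,x_k]$, $k\ge1$, has a zero in positive integers [20]. We construct a POP whose list is bounded exactly when $P$ has such a zero.

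*Step 1 (Construction).* Let $D$ bound the degree of $P$. Use the variables $v,x_1,\dots,x_k,z,w,y$, bisected in this order. Put

$$F=v+\sum_ix_i+z-1,\qquad G=F+\gamma\,v^{D+1}P(x/v),\qquad H=(w-\tfrac13)^2+(1-y)^4.$$

Choose a rational $\gamma>0$ so small that the derivatives of $G$ in $v$, $x_i$, and $z$ have positive Bernstein coefficients on $\mathbf u$, and hence on every box. Differences of adjacent coefficients of a polynomial are positive multiples of coefficients of its derivative. So $\overline F(Q)$ and $\overline G(Q)$ are the values at the top corner of $Q$.

The problem is

$$\min\ y\quad\text{s.t.}\quad F\le0,\quad G\le0,\quad v=F=G=H=0.$$

Scale the equalities by a small positive rational so that their coefficients on $\mathbf u$ lie in $[-\epsilon_{\rm eq},\epsilon_{\rm eq}]$. By (B2), the tolerance then plays no role. The feasible set is the $k$-dimensional simplex

$$\Big\{v=0,\ \sum_ix_i+z=1,\ w=\tfrac13,\ y=1\Big\}\cap\mathbf u.$$

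*Step 2 (If $P$ has no zero).* A feasible box has $v$-edge $[0,s]$ for some $s$, and it satisfies $\overline F=\overline G=0$. Its top corner therefore satisfies $P(x/s)=0$. Since $v$ is bisected first, $s$ is the least edge length of the box, and $x/s$ is a vector of positive integers.

So if $P$ has no zero in positive integers, no box is ever feasible. The estimate stays at $+\infty$, every box meeting the simplex survives, and the list is unbounded.

*Step 3 (If $P$ has a zero).* Let $P(\xi)=0$ with $\xi$ a vector of positive integers. We show that the list becomes empty.

Suppose it does not. König's lemma gives a nested sequence of surviving boxes, one after each bisection. Their common point is feasible by (B1) and (B3), so it has $y=1$. At each step, then, a box with the greatest lower cost bound in the whole grid survives. Hence no box is ever eliminated as suboptimal. By (B2), every grid box that is not infeasible is generated.

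For large $n$, consider the cube of $\mathcal D_n$ whose top corner has

$$v=h,\qquad x=h\xi,\qquad z=1-h\Big(1+\sum_i\xi_i\Big),$$

whose $w$-edge contains $1/3$, and whose $y$-edge is $[1-3h,1-2h]$. On this cube $\underline v=0$ and $\overline F=\overline G=0$. The middle coefficient of $(w-\frac13)^2$ is $-2h^2/9$, so

$$\underline H\le-\tfrac29h^2+81h^4<0<\overline H.$$

The cube is therefore feasible, and the estimate is at most $1-2h$. Every cube meeting $\{y=1\}$ has lower cost bound $1-h$ and is eliminated. This is a contradiction.

So in this case the list becomes empty, although the problem is feasible, and in particular it is bounded. ∎
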